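# Tangent Excess and the Cost of Exact Componentwise Convex Hulls for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound methods for nonconvex quadratically constrained quadratic programs (QCQPs) often convexify each function separately. We study how much can be gained, near a regular local minimizer, by doing so exactly. Let $D_*$ be the least value of $\det(I+H^{-1}E)$, where $H$ is the reduced Lagrangian Hessian and $E$ is the tangent excess of a componentwise difference-of-convex (DC) correction. Suppose that every node uses the convex envelope of the objective and the exact convex hull of each constraint. For sufficiently small tolerances $\varepsilon$, every tree whose branching hyperplanes are transversal to the active tangent space has at least $\sqrt{D_*}/5$ leaves. This holds for any number of constraints, of any inertia. Conversely, one family of persistent DC corrections certifies a neighbourhood of the minimizer with $\sqrt{D_*}\log(1/\varepsilon)$ leaves, up to a further factor. That factor is polynomial in the problem size and conditioning when the number of tangentially nonconvex components is fixed. In this setting, exact hulls therefore cannot improve the exponential part of the cost. The proof rests on a sharp entropy inequality for indefinite quadratic forms with positive definite sum. The same inequality characterizes the optimal corrections. An example shows that transversality cannot be dropped.

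**Keywords:** nonconvex QCQP, convex hull, difference of convex programming, tangent excess, branch-and-bound, optimal transport

**MSC Classification:** 90C26, 90C20, 49Q22, 52A40

## 1 Introduction

Convexifying each function separately discards the cancellation of curvature in the Lagrangian. Akoa [1] measures this loss by the tangent excess $E$, the multiplier-weighted sum of quadratic corrections restricted to the active tangent space. If $H$ is the reduced Lagrangian Hessian, the largest eigenvalue $\kappa$ of $H^{-1}E$ gives the local convergence factor $\kappa/(1+\kappa)$. Negative tangent curvature in a positively weighted component forces $\kappa>0$.

Global methods can use much stronger convexifications than quadratic corrections. The exact convex hull of one quadratic constraint over a polytope is second-order cone representable [16]. It adapts to the cell, and for an indefinite constraint it need not come from any quadratic correction. We ask whether exact hulls remove the cost that the tangent excess describes.

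Near a regular minimizer, and for transversal branching, they do not. Let

$$D_*=\min\det(I+H^{-1}E),$$

where the minimum ranges over all admissible tangent corrections. Let $N_{\rm hull}$ and $N_{\rm DC}$ be the least numbers of leaves in a transversal tree that certifies $\varepsilon$-optimality on a specified neighbourhood. The first uses exact componentwise hulls, and the second uses corrections fixed once for the whole tree. We prove

$$\tfrac15\sqrt{D_*}\ \le\ N_{\rm hull}\ \le\ N_{\rm DC}\ \le\ \Lambda^{c(k+1)}\sqrt{D_*}\,\log(1/\varepsilon)\qquad\text{for }\varepsilon\le(\Lambda D_*)^{-c}.\tag{1}$$

Here $c$ is universal, $\Lambda$ bounds the problem size and local conditioning, and $k$ counts the weighted components that are nonconvex on the tangent space. The lower bound does not depend on $k$. The upper bound comes from the following construction, which uses the minimizer and its multipliers.

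**Algorithm 1. The persistent certificate at a glance**

1. Choose tangent corrections attaining $D_*$ and extend them to the whole space.
2. Divide a neighbourhood of the minimizer into dyadic shells.
3. Close the parts far from the tangent space by first-order estimates.
4. On the remaining parts, cut off caps for one corrected component at a time.

The main difficulty is the lower bound. The components have different negative eigenspaces, and each hull can exploit the cell in a different way. We resolve this with a sharp entropy inequality, which has the following geometric consequence. If quadratics $p_j$ are nonnegative on a convex body $\Omega\subset\mathbb R^d$, and their Hessians have a positive definite sum, then

$$\int_\Omega e^{-\sum_jp_j}\le(2\pi)^{d/2}\max\Big\{\det\Big(\sum_jA_j\Big)^{-1/2}:\ A_j\succeq0,\ A_j\succeq\nabla^2p_j\Big\}.\tag{2}$$

Thus nonnegativity on an arbitrary convex body allows no more mass than the best quadratic convexification.

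The accumulation of nodes near a minimizer is the cluster problem of Du and Kearfott [6]. Neumaier [13] gives a volume estimate involving the Hessian determinant. Wechsung, Schaber and Barton [20] and Kannan and Barton [9] estimate box counts from the convergence order and prefactor of a bounding scheme. Instance-dependent certificate bounds for Lipschitz functions have constants exponential in the dimension [2]. Lower bounds for general integer disjunctions appear in [5]. The choice of DC decomposition is studied for branch-and-bound in [4] and for cutting-plane approximation in [14]. Our lower bound concerns the strongest componentwise relaxation and, for fixed $k$, identifies the exponential factor.

The entropy inequality combines three established ideas: involutions arising from symmetric transport problems, as in Ghoussoub and Moameni [8]; Barthe's transport proof of the Brascamp–Lieb inequalities [3]; and Fathi's transport form of the Blaschke–Santaló inequality [7]. Related Gaussian saturation theorems for log-concave functions appear in [11, 12]. Here the individual factors $e^{-p_j}$ need not be log-concave. The upper bound uses cuts in the manner of Tuy [17] and random coverings in the manner of Rogers [15].

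## 2 Componentwise hulls and tangent excess

Consider

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c_j(x)\le0\ \ (j\in\mathcal I),\qquad c_j(x)=0\ \ (j\in\mathcal E),$$

with $m$ constraints. All functions are polynomials of degree at most two. Write $c_0=f$ and $Q_j=\nabla^2c_j$. Let $\mathcal F_j$ be the set defined by constraint $j$, and let $X$ be the polyhedron defined by the affine constraints.

For a symmetric matrix $M$, put $M[v]=v^TMv$. Its positive and negative spectral parts are $M_+,M_-\succeq0$, and $|M|=M_++M_-$. Unmarked norms are Euclidean or spectral.

### 2.1 Tangent coordinates and conditioning

Throughout, $x_*$ is a *regular* Karush–Kuhn–Tucker point with value $f_*$. This means that the active gradients are independent, active inequalities have positive multipliers, and the reduced Lagrangian Hessian is positive definite. After changing the signs of some equalities, all multipliers satisfy $\lambda_j\ge0$. Set $\lambda_0=1$.

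Let $\mathcal A$ index the active constraints, including equalities, and let $A$ be their Jacobian. Let $Z$ be an orthonormal basis of $\ker A$, of dimension $d\ge1$. Define

$$R_j=\lambda_jZ^TQ_jZ\quad(j\in\{0\}\cup\mathcal A),\qquad H=\sum_jR_j\succ0.$$

Let $k$ be the number of matrices $R_j$ that are not positive semidefinite. In the coordinates $y=x_*+v$, $v=Zu+A^\dagger t$,

$$c_j(y)=t_j+\tfrac12Q_j[v]\quad(j\in\mathcal A),\qquad f(y)=f_*-\sum_{j\in\mathcal A}\lambda_jt_j+\tfrac12Q_0[v].\tag{3}$$

Fix $\Lambda\ge2$ bounding the following quantities:

- $n$, $m$, $\|A^\dagger\|$ and $\|H^{-1}\|$;
- all $\|Q_j\|$ and $\|\nabla c_j(x_*)\|$;
- $\lambda_j$ and $1/\lambda_j$ for nonzero multipliers;
- $1/|c_j(x_*)|$ for inactive constraints.

The letter $K$ denotes a number bounded by a universal power of $\Lambda$. It may change between occurrences.

### 2.2 Balanced corrections

A tangent correction of $R_j$ is a matrix $E_j\succeq0$ with $R_j+E_j\succeq0$. Put $E=\sum_jE_j$ and $B=H+E$, and define

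$$D_*=\min_{(E_j)}\frac{\det B}{\det H}.\tag{4}$$

The ratio equals $1/\det(I-B^{-1}E)$, where $B^{-1}E$ is the local iteration matrix in [1]. We have $D_*>1$ exactly when $k\ge1$.

Call a family *balanced* if each correction is spectral in the metric that the family generates:

$$B^{-1/2}E_jB^{-1/2}=\big(B^{-1/2}R_jB^{-1/2}\big)_-\quad\text{for every }j.$$

In coordinates where $B=I$, a balanced family satisfies $\sum_j(R_j)_+=I$. It has $E_j=0$ whenever $R_j\succeq0$.

**Proposition 2.1 (Minimizing corrections)** *The minimum in (4) is attained, and every minimizing family is balanced. A balanced family satisfies $B\preceq(1+q)^2H$, where $q=\sum_j\|H^{-1/2}R_jH^{-1/2}\|$.*

*Proof* Since $B\succeq H\succ0$, the sublevel sets of the determinant are compact, so a minimizer exists. Change coordinates so that its matrix $B$ is $I$. The admissible families form a convex set, and the derivative of $\log\det$ at $I$ is the trace. Hence each $E_j$ has the least trace among corrections of $R_j$.

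Let $P$ project onto the negative eigenspace of $R_j$. Then $PE_jP\succeq(R_j)_-$, so $\operatorname{tr}E_j\ge\operatorname{tr}(R_j)_-$. Equality forces $E_j(I-P)=0$ and $PE_jP=(R_j)_-$. Thus $E_j=(R_j)_-$.

For a balanced family with $B=I$, let $z$ be a unit eigenvector for the least eigenvalue $\theta$ of $H\preceq I$. Then

$$1-\theta=\sum_j(R_j)_-[z]\le\sum_j\|R_jz\|\le q\sqrt\theta .$$

Since $\theta\le\sqrt\theta$, this gives $\theta\ge(1+q)^{-2}$. □

### 2.3 Node bounds and transversal trees

For a polytope $C\subset X$, let $\operatorname{vex}_C$ denote the convex envelope on $C$. The *hull bound* is

$$\inf\big\{\operatorname{vex}_Cf(y):\ y\in C,\ \ y\in\operatorname{conv}(C\cap\mathcal F_j)\text{ for all }j\big\}.$$

It dominates every relaxation that uses a convex underestimator of $f$ and a convex superset of each $C\cap\mathcal F_j$.

For the *persistent DC bound*, write each equality as two inequalities. For each resulting function $g$, including the objective, fix $M\succeq0$ with $\nabla^2g+M\succeq0$. On every cell replace $g$ by

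$$\widehat g=g+\tfrac12M[\,\cdot\,]+\operatorname{vex}_C\big(-\tfrac12M[\,\cdot\,]\big).$$

This bound is at most the hull bound. If an affine function $\ell$ satisfies $\ell\ge M[v]$ on $C$, then

$$\widehat g\ge g+\tfrac12\big(M[v]-\ell\big)\quad\text{on }C.\tag{5}$$

A *tree* repeatedly splits a polytope by a hyperplane into two closed parts. A cell is *closed at tolerance $\varepsilon$* if its bound is at least $f_*-\varepsilon$. An infeasible relaxation has bound $+\infty$. A *$(\rho,\varepsilon)$-certificate* is a tree whose root lies in $X$ and contains all points of $X$ within distance $\rho$ of $x_*$, and whose leaves are all closed at tolerance $\varepsilon$.

Let $F$ be the null space of the gradients of the active *affine* constraints, and let $\Pi$ project orthogonally onto $F$. A tree is *$\sigma$-transversal* if each branching hyperplane $a^Ty=b$ satisfies

$$\|Z^Ta\|\ge\sigma\|\Pi a\|.$$

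This excludes hyperplanes nearly parallel to the tangent space, unless the active affine constraints account for that alignment. For branching on variables, it holds with some $\sigma>0$ unless a coordinate vector lies in the span of the active gradients but outside the span of the active affine gradients.

## 3 An entropy inequality for indefinite components

Write $h(\mu)=-\int p\log p$ for the entropy of a probability measure with density $p$. We use three published facts. The measures in them have bounded densities and compact supports in $\mathbb R^d$.

**(T1) Brenier's theorem** [18, Theorem 2.12]. Exactly one coupling $(U,V)$ of $\mu$ and $\nu$ maximizes $\mathbb E\,U^TV$. It has the form $V=\nabla\varphi(U)$ with $\varphi$ convex. Every coupling of that form is the maximizer.

**(T2) Second derivatives** [19, Theorem 14.25], [10]. At almost every interior point $u$ of its domain, a convex function has a Hessian in the sense that $\partial\varphi(u+w)\subset\nabla\varphi(u)+\nabla^2\varphi(u)w+o(\|w\|)$. If $\nabla\varphi$ transports a density $p$ to a density $p'$, then $p=p'(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere on $\{p>0\}$. The latter identity does not require $p'$ to be bounded.

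**(T3) Fathi's inequality** [7]. If $\mu$ has mean zero and $\gamma$ is the standard Gaussian measure, then $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\gamma)+2\,\mathrm{KL}(\nu\|\gamma)$. Equivalently, the maximizing coupling satisfies

$$\mathbb E\,U^TV\ge h(\mu)+h(\nu)-d\log2\pi .$$

### 3.1 Coupling a measure with itself

**Theorem 3.1 (Entropy inequality)** *Let finitely many symmetric matrices $R_j$ satisfy*

$$H=\sum_jR_j\succ0,\qquad\sum_j(R_j)_+=I.$$

*Let $\mu$ be a probability measure on a convex body $\Omega\subset\mathbb R^d$, with density bounded above and away from zero. There are random vectors $U$ and $U_j$, all with law $\mu$, such that*

$$\frac18\sum_j\mathbb E\,R_j[U-U_j]\ \ge\ h(\mu)-\frac d2\log2\pi.\tag{6}$$

*Proof* Translate $\mu$ to have mean zero. Subtracting a small multiple of the projector onto $\ker R_j$ from each $R_j$ preserves both hypotheses and can only decrease the left side of (6). We may therefore assume that every $R_j$ is invertible.

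*Step 1: an involution for each component.* Fix $R=R_j$. Let $\nabla\varphi$ be the Brenier map from $\mu$ to its image under $-R$, and put $\iota=-R^{-1}\nabla\varphi$. By (T1), $(U,\iota U)$ is the unique coupling of $\mu$ with itself that maximizes $-\mathbb E\,U^TRU'$. This objective is symmetric in $U$ and $U'$. Uniqueness shows that $(\iota U,U)$ has the same law as $(U,\iota U)$. Thus $\iota$ preserves $\mu$, and $\iota\circ\iota$ is the identity almost everywhere.

For almost every $z$ we have $\nabla\varphi(\iota z)=-Rz$, and hence $\iota z\in\partial\varphi^*(-Rz)$. The convex function $z\mapsto\varphi^*(-Rz)$ is therefore finite on $\operatorname{int}\Omega$, with gradient $-R\iota z=\nabla\varphi(z)$ almost everywhere. It differs from $\varphi$ by a constant there.

For almost every $u$, the Hessian $S=\nabla^2\varphi$ exists at both $u$ and $\iota u$. Consequently $\varphi^*$ has Hessian $R^{-1}S(\iota u)R^{-1}$ at $-R\iota u=\nabla\varphi(u)$. Since $\partial\varphi$ and $\partial\varphi^*$ are inverse relations, their expansions in (T2) give

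$$R^{-1}S(\iota u)R^{-1}S(u)=I.$$

In particular, $S(u)\succ0$. Put $J=R|R|^{-1}$ and $G=|R|^{-1/2}S|R|^{-1/2}$. The identity becomes $G(\iota u)=JG(u)^{-1}J$. The orthogonal matrix $J$ commutes with $|R|$, so the function $\theta=\operatorname{tr}(|R|\log G)$ satisfies

$$\theta(\iota u)=-\theta(u)\quad\text{almost everywhere}.\tag{7}$$

*Step 2: one transport map for all components.* Restore the indices, set $U_j=\iota_jU$, and define

$$\Phi(u)=\tfrac14H[u]+\tfrac12\sum_j\varphi_j(u).$$

Because $U_j$ has the law of $U$ and $\nabla\varphi_j(U)=-R_jU_j$,

$$\frac18\sum_j\mathbb E\,R_j[U-U_j]=\frac14\sum_j\mathbb E\big(R_j[U]+U^T\nabla\varphi_j(U)\big)=\frac12\,\mathbb E\,U^T\nabla\Phi(U).\tag{8}$$

Let $\nu$ be the law of $\nabla\Phi(U)$. It has compact support. The function $\Phi$ is strongly convex, so $\nabla\Phi^*$ is Lipschitz and maps null sets to null sets. Hence $\nu$ has a density. By (T2) and $\nabla^2\Phi\succeq H/2$, this density is bounded, and

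$$h(\nu)=h(\mu)+\mathbb E\log\det\nabla^2\Phi(U).\tag{9}$$

Both entropies are finite, so the logarithm is integrable.

*Step 3: the transport does not decrease entropy.* We have

$$\nabla^2\Phi=\tfrac12H+\tfrac12\sum_j|R_j|^{1/2}G_j|R_j|^{1/2},\qquad\tfrac12H+\tfrac12\sum_j|R_j|=\sum_j(R_j)_+=I.$$

Let $e$ be a unit eigenvector of $\nabla^2\Phi(u)$. These identities express its eigenvalue as a convex combination of $1$ and the eigenvalues of the matrices $G_j(u)$. Concavity of the logarithm gives

$$\log\big(\nabla^2\Phi[e]\big)\ge\tfrac12\sum_j(\log G_j)\big[|R_j|^{1/2}e\big].$$

Summing over an orthonormal eigenbasis yields

$$\log\det\nabla^2\Phi\ge\tfrac12\sum_j\theta_j.\tag{10}$$

Since $\nabla^2\Phi\succeq H/2$ and $\nabla^2\Phi\succeq S_j/2$, the norm of $G_j$ is at most a constant times $\det\nabla^2\Phi$. The positive part of $\theta_j$ is therefore integrable. By (7), $\theta_j(U)$ has a symmetric law, so $\mathbb E\,\theta_j(U)=0$. Equations (9) and (10) now give $h(\nu)\ge h(\mu)$.

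The coupling $(U,\nabla\Phi(U))$ is maximizing by (T1). Applying (T3) to (8) proves (6). □

The inequality is sharp for every admissible family $(R_j)$. Indeed, if $A_j\succeq0$ and $A_j\succeq R_j$, any self-coupling of a centred measure satisfies

$$\tfrac18\mathbb E\,R_j[U-U_j]\le\tfrac18\mathbb E\,A_j[U-U_j]\le\tfrac12\mathbb E\,A_j[U].\tag{11}$$

Take $A_j=(R_j)_+$ and condition the standard Gaussian on growing balls. Both sides of (6) then tend to $d/2$.

### 3.2 Consequences for corrections and convex cells

**Corollary 3.2 (Characterization of optimal corrections)** *A family of tangent corrections attains $D_*$ if and only if it is balanced.*

*Proof* Necessity is Proposition 2.1. For sufficiency, choose coordinates in which the balanced family has $B=I$. Let $(E'_j)$ be another family, with $B'=H+\sum_jE'_j$. Equations (6) and (11), with $A_j=R_j+E'_j$, give

$$\tfrac12\mathbb E\,B'[U]\ge h(\mu)-\tfrac d2\log2\pi$$

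for centred $\mu$. Condition $N(0,B'^{-1})$ on growing balls. In the limit, $d/2\ge d/2-\frac12\log\det B'$. Thus $\det B'\ge1$. □

**Corollary 3.3 (Envelopes on a convex cell)** *Let $s>0$, let $\gamma_s=N(0,s^2H^{-1})$, and let $\Omega\subset\mathbb R^d$ be a convex body. There are probability measures $\nu_j$ on $\Omega$, with a common mean, such that*

$$\frac12\sum_j\int R_j[u]\,d\nu_j(u)\ \le\ s^2\log\frac1{\gamma_s(\Omega)\sqrt{D_*}}.\tag{12}$$

*Proof* By scaling, assume $s=1$. Let $\mu$ be $\gamma_1$ conditioned on $\Omega$. Apply Theorem 3.1 in the coordinates of a minimizing family. In the original coordinates it states

$$\frac18\sum_j\mathbb E\,R_j[U-U_j]\ge h(\mu)-\frac d2\log2\pi+\frac12\log(D_*\det H).\tag{13}$$

Let $\nu_j$ be the law of $(U+U_j)/2$. It is supported in $\Omega$ and has the mean of $\mu$. The parallelogram identity gives

$$\frac12\sum_j\int R_j[u]\,d\nu_j=\frac12\mathbb E\,H[U]-\frac18\sum_j\mathbb E\,R_j[U-U_j].$$

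Finally,

$$h(\mu)=\tfrac12\mathbb E\,H[U]+\tfrac d2\log2\pi-\tfrac12\log\det H+\log\gamma_1(\Omega).$$

Substitution proves (12). □

The same argument proves (2). Take $R_j=\nabla^2p_j$ and $\mu\propto e^{-\sum_jp_j}$ on $\Omega$. Nonnegativity at midpoints gives $\mathbb E\,p_j(U)\ge\frac18\mathbb E\,R_j[U-U_j]$. Now apply (13) to the identity $\log\int_\Omega e^{-\sum_jp_j}=h(\mu)-\sum_j\mathbb E\,p_j(U)$.

## 4 Unavoidable tree size

**Theorem 4.1 (A lower bound for exact hulls)** *There is a universal constant $c_1$ with the following property. Let $x_*$ be regular, let $\rho,\sigma\in(0,1]$, and suppose*

$$0<\varepsilon\le\Big(\frac{\sigma\rho}{\Lambda D_*}\Big)^{c_1}.$$

*Every $\sigma$-transversal $(\rho,\varepsilon)$-certificate for the hull bound has at least $\sqrt{D_*}/5$ leaves.*

*Proof* Suppose there are $N<\sqrt{D_*}/5$ leaves. Set

$$s=\sqrt\varepsilon,\qquad r=4\Lambda s,\qquad\eta=\Lambda^3r^2.$$

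For large enough $c_1$, we have $\eta\le r\le\rho/2$, and the inactive constraints hold within distance $2r$ of $x_*$. The further smallness conditions below follow in the same way.

*Step 1: a leaf with a large tangent section.* Under $\gamma_s$, we have $\mathbb E\|u\|^2\le\Lambda^2s^2$. Hence $\gamma_s(\|u\|>r)\le1/16$. For each branching hyperplane with $\Pi a\ne0$, discard the strip

$$\big\{u:\ |a^T(x_*+Zu)-b|<\eta\|\Pi a\|\big\}.$$

By transversality, $a^TZu$ has standard deviation at least $s\sigma\|\Pi a\|/\|H\|^{1/2}$. Each strip therefore has measure at most $Ks/\sigma$. There are fewer than $N$ strips, so their union has measure at most $1/16$.

A hyperplane with $\Pi a=0$ has all of $x_*+F$ on one closed side. Thus each remaining $u$ in the ball $\|u\|\le r$ reaches a leaf, with margin $\eta\|\Pi a\|$ at every split on its path. For a fixed leaf, the ball and these margin conditions define a compact convex set. Some leaf $C$ therefore has a convex body $\Omega\subset\{\|u\|\le r\}$ such that

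$$\gamma_s(\Omega)\ge\frac7{8N},\qquad x_*+Zu+w\in C\quad(u\in\Omega,\ w\in F,\ \|w\|\le\eta).\tag{14}$$

Corollary 3.3 supplies measures $\nu_j$ on $\Omega$, with common mean $\bar u$, for which

$$\frac12\sum_j\int R_j[u]\,d\nu_j\le-\varepsilon\log\frac{35}8<-1.4\,\varepsilon.\tag{15}$$

*Step 2: one point in every constraint hull.* Let $\mathcal T$ be the box of vectors $t$ with $t_j=0$ for active affine constraints and $|t_j|\le\Lambda r^2$ for the other active constraints. For $t\in\mathcal T$, the vector $A^\dagger t$ lies in $F$ and has norm at most $\eta$.

Fix a nonaffine active index $j$, a point $u\in\Omega$ and $t\in\mathcal T$. Vary only $t_j$ over $[-\Lambda r^2,\Lambda r^2]$. In (3), $|Q_j[v]|/2\le\Lambda r^2$ throughout this interval, and the derivative of $c_j$ is at least $1-Kr>0$. Hence $c_j$ has a unique zero $\tau_j(u,t)$ in the interval. This zero is continuous in $(u,t)$ and satisfies

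$$\big|\tau_j(u,t)+\tfrac12Q_j[Zu]\big|\le Kr^3.\tag{16}$$

Brouwer's theorem gives $\bar t\in\mathcal T$ such that

$$\bar t_j=\int\tau_j(u,\bar t)\,d\nu_j(u)$$

for every nonaffine active $j$. Put $\bar y=x_*+Z\bar u+A^\dagger\bar t$.

For such a $j$, start from $x_*+Zu+A^\dagger\bar t$ and replace $\bar t_j$ by $\tau_j(u,\bar t)$. The resulting point lies in $C$ by (14), and $c_j$ vanishes there. The $\nu_j$-average of these points is $\bar y$. Thus $\bar y\in\operatorname{conv}(C\cap\mathcal F_j)$. The point $\bar y$ itself lies in $C$ and satisfies the affine and inactive constraints. It is therefore feasible for the hull relaxation.

*Step 3: the relaxed objective.* Equations (3), (15) and (16) give

$$\begin{aligned}\operatorname{vex}_Cf(\bar y)&\le\int f(x_*+Zu+A^\dagger\bar t)\,d\nu_0(u)\\&\le f_*+\frac12\sum_j\int R_j[u]\,d\nu_j+Kr^3\\&<f_*-1.4\,\varepsilon+K\varepsilon^{3/2}.\end{aligned}$$

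The last expression is below $f_*-\varepsilon$. This contradicts the assumption that $C$ is closed at tolerance $\varepsilon$. □

The theorem places no restriction on the number, rank or inertia of the components. It applies to every weaker relaxation, including DC decompositions reoptimized at each node. If $x_*$ is a global minimizer, it also bounds complete transversal trees on any root containing a neighbourhood of $x_*$ in $X$.

## 5 Persistent DC certificates

### 5.1 Cutting off caps

**Lemma 5.1 (A polytope between an ellipsoid and a ball)** *Let $b\ge2$, let $T$ be a symmetric $r\times r$ matrix with $0\prec T\preceq(1-1/b)I$, and put $\zeta=1/(8rb)$. There is a set of at most*

$$21\,r^{3/2}\log(3/\zeta)\,\det(I-T)^{-1/2}$$

*unit vectors $a$ such that the inequalities $a^Tz\le\|T^{1/2}a\|$ together imply $\|z\|\le1/(1+\zeta)$.*

*Proof* Define $T'$ by $I-T'=(1-\frac1{2r})(I-T)$. Then $\det(I-T')\ge\frac12\det(I-T)$ and $T+4\zeta I\preceq T'\prec I$. For unit $a$, it follows that $\|T'^{1/2}a\|\ge\|T^{1/2}a\|+2\zeta$.

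Fix a unit vector $z$ and draw $a\sim N(0,(I-T')^{-1})$. Write $a=\tau z+w$ with $w\perp z$. The density of $a$ is

$$\det(I-T')^{1/2}(2\pi)^{-r/2}e^{-\|w\|^2/2}e^{-\psi(\tau)},\qquad\psi(\tau)=\tfrac12\big(\tau^2-T'[\tau z+w]\big).$$

The quadratic $\psi$ has $0<\psi''\le1$ and a largest root $\tau_+\ge0$. By the Cauchy–Schwarz inequality,

$$\psi'(\tau_+)^2=(z^TT'w)^2+(1-T'[z])\,T'[w]\le\|w\|^2.$$

Thus $0\le\psi\le1$ on $[\tau_+,\tau_++1/(1+\|w\|)]$. On this interval, $a^Tz\ge\|T'^{1/2}a\|$. Integrating in $\tau$ and using Jensen's inequality in $w$ shows that this event has probability at least

$$\frac{\det(I-T')^{1/2}}{e\sqrt{2\pi}\,(1+\sqrt r)}\ge\frac{\det(I-T)^{1/2}}{20\sqrt r}.$$

Take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^r$ points. By a union bound, the stated number of independent samples realizes the event at every net point with positive probability. Normalize such a sample. Every unit $z$ then has a sampled vector $a$ with

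$$a^Tz\ge\|T^{1/2}a\|+\zeta\ge(1+\zeta)\|T^{1/2}a\|.$$

The conclusion follows by homogeneity. □

**Lemma 5.2 (Absorbing one correction)** *Let $G\succ0$ and $0\ne E\succeq0$ be $d\times d$ matrices with $E\preceq(b-1)G$, where $b\ge2$. Suppose $E[u-x_0]\le\varrho$ on a polytope, and let $\eta>0$. There is a tree on that polytope with*

$$O\Big(d^3b^2\big(1+\log_+(\varrho/\eta)\big)\sqrt{\det(G+E)/\det G}\Big)$$

*leaves, with a universal implied constant. For each leaf there are an affine function $\ell$ and a point $x$ such that, on the leaf,*

$$E[u]\le\ell(u),\qquad G[u-x_0]+E[u]-\ell(u)+\eta\ge(G+E)[u-x].\tag{17}$$

*Proof* Since $E[u]-E[u-x_0]$ is affine, assume $x_0=0$. Write $E=W^TW$ with $W$ of full row rank. Set $B=G+E$ and $T=WB^{-1}W^T$. Then $0\prec T\preceq(1-1/b)I$ and $\det(I-T)=\det G/\det B$.

For each vector $a$ of Lemma 5.1, put $\alpha=\|T^{1/2}a\|$ and split off the cap $a^TWu\ge\alpha\sqrt\varrho$. On this leaf choose

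$$\ell=\varrho,\qquad x=\sqrt\varrho\,B^{-1}W^Ta/\alpha .$$

Then $B[x]=\varrho$ and $x^TBu\ge\varrho$. Hence $B[u-x]\le B[u]-\varrho$, which gives (17).

After all caps are removed, the remaining polytope satisfies $E[u]\le\varrho/(1+\zeta)^2$. Repeat with this smaller bound. After at most $1+\zeta^{-1}\log_+(\varrho/\eta)$ rounds, the bound is at most $\eta$. On the final leaf take $\ell=\eta$ and $x=0$. □

### 5.2 A certificate with fixed corrections

**Theorem 5.3 (An upper bound for persistent corrections)** *There is a universal constant $c_2$ with the following property. Let $x_*$ be regular and set $\rho=\sigma=\Lambda^{-c_2}$. There are corrections, independent of the cell and of $\varepsilon$, for which every $\varepsilon\in(0,\frac12]$ admits a $\sigma$-transversal $(\rho,\varepsilon)$-certificate for the DC bound with at most*

$$\Lambda^{c_2(k+1)}\sqrt{D_*}\,\log(1/\varepsilon)$$

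*leaves.*

*Proof* Take a minimizing family $(E_j)$. By Proposition 2.1, it has $k$ nonzero members and satisfies $E\preceq KH$. Let $\vartheta\in(0,1)$ be fixed below. The constants $K$ in this proof do not depend on $\vartheta$.

*Step 1: ambient corrections.* For $\lambda_j>0$, including $j=0$, define

$$\lambda_jM_j[v]=E_j[u]+\vartheta\|u\|^2+2\Lambda^6\|t\|^2/\vartheta.$$

This is an explicit form of the normal correction in [1, Proposition 2.2]. It is valid because

$$\lambda_jQ_j[v]\ge R_j[u]-2\Lambda^3\|u\|\|t\|-\Lambda^4\|t\|^2.$$

Use $M=\Lambda I$ for every other function, including the opposite side of each equality. All corrections have norm at most $K/\vartheta$.

*Step 2: shells.* Intersect all cells with $X$, and put

$$P_s=\big\{\|u\|_\infty\le s,\ \ |t_j+\vartheta u_1/2|\le\vartheta s\ \ (j\in\mathcal A)\big\}.$$

The facet directions are transversal with constant $\vartheta/(4\Lambda)$. On $P_{2s}$ we have $|t_j|\le3\vartheta s$ and $\|v\|\le Ks$. By (5), each relaxation error there is at most $Ks^2/\vartheta$.

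Reduce $P_{2s}$ to $P_s$ in two stages. First split off the $2d$ *tangent pieces* $\pm u_i\ge s$. Then split off the *normal pieces* $\pm(t_j+\vartheta u_1/2)\ge\vartheta s$.

On a normal piece, $\pm t_j\ge\vartheta s/2$. If the sign is positive, or if $j$ is an equality, (3) shows that a relaxed constraint is violated whenever $s\le\vartheta^2/K$. Otherwise $\lambda_j\ge1/\Lambda$, and

$$\widehat f+\sum_{i\in\mathcal A\setminus\{j\}}\lambda_i\widehat c_i\ge f_*-\lambda_jt_j-Ks^2/\vartheta\ge f_*$$

under the same condition. Thus every normal piece is closed at tolerance $\varepsilon$.

*Step 3: tangent pieces.* Number the nonzero corrections $E_1,\dots,E_k$ for this step. Put

$$\delta=\frac1{2d},\qquad\eta=\frac{\delta s^2}{2\Lambda(k+1)},\qquad G_0=(1-\delta)H,\qquad G_i=G_{i-1}+E_i.$$

Start with the cube $\|u\|_\infty\le2s$ and $x_0=0$. Apply Lemma 5.2 successively to $(G_{i-1},E_i)$ on every current leaf. After $i$ stages, each leaf has affine functions $\ell_l\ge E_l[u]$ and a point $x_i$ with

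$$G_0[u]+\sum_{l\le i}\big(E_l[u]-\ell_l(u)\big)+i\eta\ge G_i[u-x_i].\tag{18}$$

The left side is at most $Ks^2$, and $E_{i+1}\preceq KG_i$. The next application therefore has $b\le K$ and $\varrho/\eta\le K$. The determinant ratios telescope, and

$$\frac{\det G_k}{\det G_0}\le(1-\delta)^{-d}D_*\le2D_*.$$

The final tree has at most $K^k\sqrt{2D_*}$ leaves. Its hyperplanes depend only on $u$, so they are $1$-transversal.

Use this tree on each tangent piece, where $H[u]\ge s^2/\Lambda$. Take $\ell_j=0$ when $E_j=0$. On each leaf,

$$E_j[u]\le\lambda_jM_j[v]\le\ell_j(u)+K\vartheta s^2.$$

Also, (3) gives $\sum_j\lambda_jc_j\ge f_*+\frac12H[u]-K\vartheta s^2$, with $j=0$ included in the sum. By (5) and (18),

$$\begin{aligned}\sum_j\lambda_j\widehat c_j&\ge f_*+\frac12\Big(H[u]+\sum_j\big(E_j[u]-\ell_j(u)\big)\Big)-K\vartheta s^2\\&\ge f_*+\tfrac12\big(\delta H[u]-k\eta\big)-K\vartheta s^2\\&\ge f_*+\frac{s^2}{8d\Lambda}-K\vartheta s^2.\end{aligned}$$

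Choose $\vartheta$ to be a sufficiently small universal negative power of $\Lambda$. The last expression is then at least $f_*$, so the bound on each of these leaves is at least $f_*$.

*Step 4: counting.* Start from $P_{s_0}$ with $s_0=\vartheta^2/K$. It contains all points of $X$ within distance $\Lambda^{-c_2}$ of $x_*$. Halve $s$ until $Ks^2/\vartheta\le\varepsilon$. On the remaining core, $\sum_j\lambda_j\widehat c_j\ge f_*-\varepsilon$. There are at most $K\log(1/\varepsilon)$ shells, each with at most $2m+2dK^k\sqrt{2D_*}$ leaves. □

**Corollary 5.4 (Exact hulls and persistent corrections)** *Let $x_*$ be regular, and take $\rho$ and $\sigma$ from Theorem 5.3. Let $N_{\rm hull}$ and $N_{\rm DC}$ be the least numbers of leaves in $\sigma$-transversal $(\rho,\varepsilon)$-certificates for the two bounds, using the corrections of that theorem. Then (1) holds with a universal constant $c$.*

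*Proof* The hull bound dominates the DC bound. Combine Theorems 4.1 and 5.3. □

Proposition 2.1 gives $\log D_*\le d\log K$. At $\varepsilon=(\Lambda D_*)^{-c}$, the factor $\log(1/\varepsilon)$ is therefore polynomial in $\Lambda$. For fixed $k$, both tree sizes then equal $\sqrt{D_*}$ up to polynomial factors.

## 6 Controlled geometry

### 6.1 An unavoidable exponential cost

Let $d$ be even, let $p,q\in\mathbb R^{d/2}$, and fix $\kappa>0$. Consider

$$\min\ t_1+t_2\quad\text{subject to}\quad\tfrac{1+\kappa}2\|p\|^2-\tfrac\kappa2\|q\|^2\le t_1,\qquad\tfrac{1+\kappa}2\|q\|^2-\tfrac\kappa2\|p\|^2\le t_2.$$

Adding the constraints shows that the origin is the unique solution. Both multipliers equal one and $H=I$. The spectral corrections give $B=(1+\kappa)I$, so they are balanced. Corollary 3.2 gives $D_*=(1+\kappa)^d$.

At the tolerances of Theorem 4.1, every certificate that branches on linear functions of $(p,q)$ needs at least $(1+\kappa)^{d/2}/5$ leaves, even with exact hulls. Here $k=2$, so persistent corrections attain this exponent among transversal trees.

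The circular exclusion problem of [1] extends to

$$\min\ \tfrac12\|x-ae\|^2\quad\text{subject to}\quad1-\|x\|^2\le0,$$

with $e=n^{-1/2}(1,\dots,1)$, $n\ge2$ and $0<a<1$. At $x_*=e$, we have $R_0=I$, $R_1=-(1-a)I$ and $D_*=a^{-(n-1)}$. All coordinate hyperplanes are $2^{-1/2}$-transversal. For $a=0.1$, the local convergence factor is $0.9$ in every dimension, while the lower bound is $10^{(n-1)/2}/5$ leaves.

### 6.2 Branching in normal directions

Consider, on $[-1,1]^{3d}$,

$$\min\ \sum_jr_j\quad\text{subject to}\quad t_j+u_j^2\le r_j,\qquad-t_j-\tfrac12u_j^2\le0\qquad(j=1,\dots,d).$$

The origin is regular, with $H=I$ and $D_*=2^d$. Split off the pieces $r_j\le-\varepsilon/d$ in turn. The remaining cell has objective at least $-\varepsilon$.

On piece $j$, restrict $u_j$ to an interval of length $w$. The secant relaxation gives $r_j\ge u_j^2/2-w^2/8$. It excludes every interval $\pm[w,2w]$, and also a central interval with $w^2/8<\varepsilon/d$. The whole tree has $O(d\log(d/\varepsilon))$ leaves.

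The hyperplanes $r_j=-\varepsilon/d$ are parallel to the tangent space. Theorem 4.1 therefore fails without its transversality hypothesis.

## 7 Discussion and conclusion

The spectrum of the tangent excess governs two costs. Its largest eigenvalue controls the local iteration studied in [1]. Its least attainable determinant controls the size of transversal optimality certificates near a regular minimizer. The latter cost survives when every component is replaced by its exact convex hull on every cell. For a fixed number of tangentially nonconvex components, balanced persistent corrections match it up to polynomial factors and $\log(1/\varepsilon)$.

The tolerance threshold is an inverse polynomial in $\Lambda D_*$, so it can be exponentially small in $d$. The upper bound is an existence result for a neighbourhood of $x_*$. It does not bound the work of finding the tree or of closing the rest of the domain. Its dependence on $k$ and the logarithmic gap in (1) are not shown to be necessary.

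Within this scope, an exponential improvement must come from combining constraints before convexifying them, or from branching in normal directions. The first example has a convex Lagrangian, so combining its constraints certifies optimality at the root. The last example shows that normal branching can also remove the exponential cost.
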